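\documentclass[11pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Chernoff Information of Bottleneck Gaussian Trees\\ by One Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Li, Wei, Wang and Yuan on two Gaussian trees that differ by one grafting operation. The theorem expresses their Chernoff information through one generalized eigenvalue, both for full observation and for the best scalar linear observation. It also states that both values are those of a pair of three-node trees, and that their ratio lies between $1$ and $2$. We construct coordinates that are independent under both trees and in which grafting just exchanges two variances. The two Chernoff informations then become the maxima of $c(t)+c(1-t)$ and of $c(t)$ for a single nonnegative concave function $c$, and the whole theorem follows. The proof needs no pruning of nodes, no matrix inverse or characteristic polynomial, and no analytic comparison of the two closed forms.
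\end{abstract}

\section{Introduction}

Gaussian trees describe the dependence among many Gaussian variables with one correlation per edge. When independent samples are used to decide between two such models, the best exponent of the average error probability is their Chernoff information (CI) \cite{cover}. With more than two candidates, the exponent is set by the closest pair \cite{westover}. This draws attention to trees that differ in the position of only one edge.

Li, Wei, Wang and Yuan \cite{source} studied such pairs, in which a subtree is cut off and grafted onto another node. They considered the Chernoff information $CI_2$ of the full vector and the Chernoff information $CI_1$ of its best scalar linear transformation (LT). Their main theorem gives both in closed form in terms of the largest generalized eigenvalue $\lambda_{max}$ of the covariance matrices, identifies both with their values for two $3$-node trees, and shows that $1\le CI_2/CI_1\le2$. Their proof removes nodes one at a time. Each removal is justified for $CI_2$ by the equality case of a data processing inequality, and for $CI_1$ by a separate argument with five cases. The $3$-node LT problem is then solved by finding the stationary points of a rational function of two variables. The bound $CI_2\le2CI_1$ is obtained by differentiating an auxiliary function four times.

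The closest later work is by the same authors \cite{journal,allerton}. There they express Chernoff information through generalized eigenvalues and find optimal LTs of every dimension. They reprove the reduction by showing that adding a common leaf, or subdividing a common edge, appends a unit eigenvalue. They also observe that an involution exchanging the two models puts the optimal Chernoff parameter at $1/2$ \cite[Prop.~6]{journal}. This route still shrinks the trees node by node and then needs the eigenvalues of the $3$-node pair. We know of no earlier proof of $CI_2\le2CI_1$ other than the one in \cite{source}.

Two of the ideas we use are old. Discriminating between Gaussian distributions by diagonalizing both covariances and keeping the extreme eigenvalues is classical \cite{okamoto,kadota}, and it is also the method of \cite{journal,allerton}. Exchanging the laws of two independent coordinates is known to give an error exponent of twice their Bhattacharyya distance, for example in outlier testing \cite[Thm.~1]{outlier}. What we need of both ideas is proved below, and no result of \cite{source,journal,allerton} is used.

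Our contribution has two parts. First, we diagonalize the two $N$-node trees directly, using only the factorization of covariances across the moved edge. This one step replaces both node-removal arguments, the eigenvalue calculation and the search for stationary points. Second, we compare $CI_1$ and $CI_2$ before optimizing over the Chernoff parameter, where the comparison takes one line.

Section~\ref{model} fixes the model. Section~\ref{diagonal} gives the change of variables, and Section~\ref{ci} derives from it the theorem of \cite{source}, which consists of Propositions~\ref{lt}--\ref{ratio} and Corollaries~\ref{eig} and~\ref{three}. Section~\ref{conclusion} concludes, and the appendices contain the proofs of the propositions.

\section{System Model}\label{model}

Let $\G$ be a tree on $V=\{1,\dots,N\}$ with edge weights $w_e\in(-1,1)$. Its Gaussian distribution is $\mathbf{x}=[x_1,\dots,x_N]^T\sim N(\mathbf{0},\Sigma)$, where
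\begin{equation}\label{path}
\sigma_{ab}=\E[x_ax_b]=\prod_{e\in\text{path from $a$ to $b$}}w_e .
\end{equation}
In particular, all variances are $1$. The matrix $\Sigma$ is positive definite, because $\mathbf{x}$ can be generated from a root by letting each child be $w_e$ times its parent plus independent noise of variance $1-w_e^2>0$. Weights $\pm1$, which make $\Sigma$ singular, are discussed at the end of Appendix~\ref{app-swap}.

To perform a \emph{grafting operation} on $\G_1$, delete an edge $e_{ij}$, which splits $V$ into components $A\ni i$ and $B\ni j$. Then join $j$ to a node $k\in A\setminus\{i\}$ by an edge of the same weight. Call the new tree $\G_2$, and let $\Sigma_1,\Sigma_2$ be the two covariance matrices. As in \cite{source}, $w_2$ denotes the weight of the moved edge, and $w_1=\sigma_{ik}$ the weight of the path from $i$ to $k$. The smallest grafted pair with these parameters consists of the $3$-node trees
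\begin{equation}\label{small}
\G_1':\ k\overset{w_1}{\longleftrightarrow}i\overset{w_2}{\longleftrightarrow}j,
\qquad\qquad
\G_2':\ i\overset{w_1}{\longleftrightarrow}k\overset{w_2}{\longleftrightarrow}j .
\end{equation}

The Chernoff information between densities $p_1$ and $p_2$ is
\begin{equation}\label{def}
CI(p_1\|p_2)=\max_{0\le t\le1}C(t),\qquad C(t)=-\ln\int p_1^{\,t}\,p_2^{\,1-t}.
\end{equation}
This is the standard equivalent of the definition by two equal Kullback--Leibler distances \cite[Sec.~11.9]{cover}, and both forms are used in \cite{source}. Three properties are immediate from the integral.
\begin{itemize}
\item An invertible linear change of variables leaves $C(t)$ unchanged.
\item $C(t)$ is additive over coordinates that are independent under both hypotheses.
\item Exchanging $p_1$ and $p_2$ replaces $t$ by $1-t$.
\end{itemize}

In the \emph{full observation case} we see $\mathbf{x}$, and $CI_2$ denotes the Chernoff information between $N(\mathbf{0},\Sigma_1)$ and $N(\mathbf{0},\Sigma_2)$. In the \emph{$1$-dim LT observation case} we see only $y=\boldsymbol{\alpha}\mathbf{x}$ for a nonzero $1\times N$ vector $\boldsymbol{\alpha}$. We write $CI_1$ for the maximum over $\boldsymbol{\alpha}$ of the Chernoff information between the two laws of $y$.

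\section{A proposition to diagonalize two grafted trees}\label{diagonal}

\subsection{The change of variables}

Put
\begin{equation}\label{param}
\beta=w_2^2+2\,\frac{1-w_2^2}{1-w_1},\qquad
\lambda=\frac{\sqrt\beta+|w_2|}{\sqrt\beta-|w_2|}.
\end{equation}
Since $\beta>w_2^2$, we have $1\le\lambda<\infty$, and $\lambda=1$ only if $w_2=0$.

The best prediction of $x_j$ from the nodes of $A$ is $w_2x_i$ in $\G_1$ and $w_2x_k$ in $\G_2$. This suggests looking at the direction in which the predictions differ, and at the error of their average:
\begin{equation}\label{uv}
u=\frac{\sqrt\beta}{2}\,(x_i-x_k),\qquad v=x_j-\frac{w_2}{2}\,(x_i+x_k).
\end{equation}
The role of $\beta$ is to give $u$ and $v$ the same variance.

\begin{prop}\label{swap}
There is an invertible matrix $M$ such that the covariance matrices of $\mathbf{z}=M\mathbf{x}$ under $\G_1$ and $\G_2$ are
\begin{equation}\label{normal}
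M\Sigma_1M^T=\diag(\lambda,1,1,\dots,1),\qquad
M\Sigma_2M^T=\diag(1,\lambda,1,\dots,1).
\end{equation}
The coordinates $z_1,z_2$ are nonzero multiples of $v+u$ and $v-u$, in some order.
\end{prop}

The proof, in Appendix~\ref{app-swap}, shows that the only effect of grafting is to reverse the sign of the correlation between $u$ and $v$.

\subsection{The parameter $\lambda_{max}$}

By (\ref{normal}), $M\Sigma_1\Sigma_2^{-1}M^{-1}=\diag(\lambda,1/\lambda,1,\dots,1)$. So the generalized eigenvalues can be read off.

\begin{cor}\label{eig}
The eigenvalues of $\Sigma_1\Sigma_2^{-1}$ are $\lambda$, $1/\lambda$ and $N-2$ ones. In particular, $\lambda_{max}=\lambda$.
\end{cor}

For $N=3$ this is \cite[Prop.~9]{source}. The formula there has $w_2$ in place of $|w_2|$, and so gives the reciprocal eigenvalue when $w_2<0$. Neither Chernoff information is affected by this.

\section{Chernoff information of $N$-node Gaussian trees}\label{ci}

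After Proposition~\ref{swap}, only scalar variables remain. For $p_1=N(0,1)$ and $p_2=N(0,\rho)$, the Gaussian integral in (\ref{def}) equals $\rho^{-(1-t)/2}\,(t+(1-t)/\rho)^{-1/2}$. So $C(t)$ is
\begin{equation}\label{c}
c_\rho(t)=\tfrac12\big\{\ln(1-t+t\rho)-t\ln\rho\big\}.
\end{equation}
This function is concave in $t$ and vanishes at $t=0$ and $t=1$, so it is nonnegative on $[0,1]$. Also $c_1=0$ and $c_{1/\rho}(t)=c_\rho(1-t)$.

\subsection{$1$-dim LT observation case}

\begin{prop}\label{lt}
For two Gaussian trees related by one grafting operation,
\begin{equation}\label{ci1}
CI_1=\max_{0\le t\le1}c_\lambda(t)=g(\lambda),\qquad
g(\rho)=\frac12\left\{\ln\frac{\rho-1}{e\ln\rho}+\frac{\ln\rho}{\rho-1}\right\},
\end{equation}
where $g(1)=0$. If $w_2\ne0$, the optimal observations are exactly the nonzero multiples of
\[
v-u=s_1x_i+s_2x_k+x_j\qquad\text{and of}\qquad v+u=s_2x_i+s_1x_k+x_j,
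\]
where $s_1=-\frac12(w_2+\sqrt\beta)$ and $s_2=-\frac12(w_2-\sqrt\beta)$.
\end{prop}

The reason is that no linear form has a more extreme ratio of variances than $z_1$ and $z_2$ (Appendix~\ref{app-lt}).

\subsection{Full observation case}

\begin{prop}\label{full}
For two Gaussian trees related by one grafting operation,
\begin{equation}\label{ci2}
CI_2=\max_{0\le t\le1}\big\{c_\lambda(t)+c_\lambda(1-t)\big\}
=\ln\frac{\lambda+1}{2\sqrt\lambda}
=\frac12\ln\left(1+\frac{w_2^2(1-w_1)}{2(1-w_2^2)}\right).
\end{equation}
\end{prop}

The two summands come from $z_2$ and $z_1$, and symmetry locates the maximum (Appendix~\ref{app-full}).

Both (\ref{ci1}) and (\ref{ci2}) depend on the trees only through $(w_1,w_2)$, and both apply to the pair (\ref{small}). The reduction to three nodes therefore needs no proof of its own.

\begin{cor}\label{three}
The pairs $(\G_1,\G_2)$ and $(\G_1',\G_2')$ have the same $CI_1$ and the same $CI_2$. Both values are determined by $\lambda_{max}$ alone.
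\end{cor}

\subsection{Comparing the two observation cases}

\begin{prop}\label{ratio}
For two Gaussian trees related by one grafting operation, $CI_1\le CI_2\le2CI_1$. If $w_2\neq0$, then $CI_1>0$ and $1\le CI_2/CI_1\le2$.
\end{prop}

The proof compares the functions being maximized in (\ref{ci1}) and (\ref{ci2}), and does not use the closed forms (Appendix~\ref{app-ratio}).

The normalized Chernoff information of \cite{source} charges one measurement per sample for LT observation and three, namely $x_i,x_j,x_k$, for full observation. Thus $\widehat{CI}_1=CI_1$ and $\widehat{CI}_2=CI_2/3$, and for $w_2\ne0$ Proposition~\ref{ratio} gives
\[
\frac13\le\frac{\widehat{CI}_2}{\widehat{CI}_1}\le\frac23 .
\]
This recovers the conclusion of \cite{source} that LT observation has the larger exponent per measurement.

\section{Conclusion}\label{conclusion}

In suitable coordinates, a grafting operation exchanges the variances of two independent Gaussian variables and changes nothing else. The generalized eigenvalues, the optimal scalar observations, both Chernoff informations and the reduction to three nodes all follow from this fact. It also explains the constant $2$ in the comparison: only two coordinates carry information, and a scalar observation can keep either one of them.

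\appendices

\section{Proof of Proposition~\ref{swap}}\label{app-swap}

Write $\E_1,\E_2$ for expectation under $\G_1,\G_2$, and $\E$ when the two agree. Let $L_A$ and $L_B$ be the spaces of linear forms in $(x_a)_{a\in A}$ and in $(x_b)_{b\in B}$. Grafting changes no path inside $A$ or inside $B$, so on each of these spaces covariance is an inner product common to both trees. A path from $A$ to $B$ crosses $e_{ij}$ in $\G_1$ and $e_{kj}$ in $\G_2$. By (\ref{path}) and bilinearity, for $f\in L_A$ and $h\in L_B$,
\begin{equation}\label{cross}
\E_1[fh]=w_2\,\E[fx_i]\,\E[x_jh],\qquad
\E_2[fh]=w_2\,\E[fx_k]\,\E[x_jh].
\end{equation}
Put $r=w_2/\sqrt\beta$, so that $\lambda=(1+|r|)/(1-|r|)$. Taking $h=x_j$ in (\ref{cross}) and subtracting $\frac{w_2}{2}\E[f(x_i+x_k)]$ gives
\begin{equation}\label{flip}
\E_1[fv]=r\,\E[fu],\qquad \E_2[fv]=-r\,\E[fu]\qquad(f\in L_A).
\end{equation}

1) \emph{The first two coordinates.} In both trees, $\E[(x_i\pm x_k)^2]=2(1\pm w_1)$ and $\E[x_j(x_i+x_k)]=w_2(1+w_1)$. Hence
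\[
\E[v^2]=1-\tfrac12w_2^2(1+w_1)=\tfrac12\beta(1-w_1)=\E[u^2].
\]
Call this positive number $\tau$. Since the two variances are equal, $v+u$ and $v-u$ are uncorrelated in both trees. By (\ref{flip}) with $f=u$,
\[
\E_1[(v\pm u)^2]=2\tau(1\pm r),\qquad \E_2[(v\pm u)^2]=2\tau(1\mp r).
\]
Divide $v+u$ and $v-u$ by $\sqrt{2\tau(1-|r|)}$ and call the results $z_1,z_2$, in this order if $r\ge0$ and in the opposite order otherwise. Their variances are $(\lambda,1)$ under $\G_1$ and $(1,\lambda)$ under $\G_2$.

2) \emph{The other coordinates.} Take an orthonormal basis of $\{f\in L_A:\E[fu]=0\}$ and one of $\{h\in L_B:\E[x_jh]=0\}$. Together they have $(|A|-1)+(|B|-1)=N-2$ elements, which we call $z_3,\dots,z_N$. In both trees, each such $f$ is uncorrelated with $u$, and by (\ref{flip}) also with $v$. Each such $h$ is uncorrelated with $x_j$, and by (\ref{cross}) with all of $L_A$, hence with $u$, $v$ and every $f$. This proves (\ref{normal}).

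Finally, the span of $z_1,\dots,z_N$ contains $u$ and the first basis, hence $L_A$. It contains $v$, hence $x_j$, and so with the second basis it contains $L_B$. Thus $M$ is invertible. \hfill$\blacksquare$

\emph{Remark on weights $\pm1$.} The expressions (\ref{param}) are defined exactly when $w_1<1$ and $|w_2|<1$. Under these two conditions, the other edges may have weight $\pm1$. In that case, identify the forms in $L_A$, or in $L_B$, that agree almost surely. This identification is the same in both trees. The proof then produces a shorter vector $\mathbf{z}$ with covariances as in (\ref{normal}), and $\mathbf{x}$ is almost surely the same linear function of $\mathbf{z}$ in both trees. All statements about $CI_1$ and $CI_2$ remain valid, with densities taken on the common support and observations identified in the same way.

\section{Proof of Proposition~\ref{lt}}\label{app-lt}

By scale invariance, a centered Gaussian scalar whose variance under $\G_2$ is $\rho$ times its variance under $\G_1$ has Chernoff information $\max_tc_\rho(t)$. For $\rho\ne1$, the function $c_\rho$ is strictly concave and vanishes at $0$ and $1$. Its maximum is therefore interior, at the point where $c_\rho'(t)=0$:
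\[
1-t+t\rho=\frac{\rho-1}{\ln\rho},\qquad\text{that is,}\qquad t\ln\rho=1-\frac{\ln\rho}{\rho-1}.
\]
Substitution in (\ref{c}) gives $\max_tc_\rho(t)=g(\rho)$. From $c_{1/\rho}(t)=c_\rho(1-t)$ we get $g(1/\rho)=g(\rho)$. Moreover, $g$ is strictly increasing on $[1,\infty)$, because
\[
\frac{\partial c_\rho(t)}{\partial\rho}=\frac t2\left(\frac1{1-t+t\rho}-\frac1\rho\right)>0\qquad(\rho>1,\ 0<t<1).
\]

By Proposition~\ref{swap}, every observation is a nonzero multiple of some $\sum_la_lz_l$ with $\sum_la_l^2=1$. Its ratio of variances is
\[
\rho=\frac{1+(\lambda-1)a_2^2}{1+(\lambda-1)a_1^2}.
\]
The numerator and denominator both lie in $[1,\lambda]$. So $1/\lambda\le\rho\le\lambda$ and $g(\rho)\le g(\lambda)$, with equality for $z_1$ and $z_2$. If $w_2\ne0$, then $\lambda>1$, and equality forces $\rho=\lambda^{\pm1}$, that is, $a_2^2=1$ or $a_1^2=1$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{full}}\label{app-full}

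By Proposition~\ref{swap}, we may compute $C(t)$ in the coordinates $z_l$. They are jointly Gaussian and uncorrelated, hence independent, in both trees. Their ratios of variances are $1/\lambda,\lambda,1,\dots,1$, so
\[
C(t)=c_{1/\lambda}(t)+c_\lambda(t)=c_\lambda(1-t)+c_\lambda(t).
\]
This function is concave and symmetric about $t=1/2$. Its maximum is therefore $2c_\lambda(1/2)=\ln\frac{\lambda+1}{2\sqrt\lambda}$. The last expression in (\ref{ci2}) follows from $(\lambda+1)^2/(4\lambda)=\beta/(\beta-w_2^2)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{ratio}}\label{app-ratio}

By (\ref{ci1}), $0\le c_\lambda\le CI_1$ on $[0,1]$. Hence
\[
c_\lambda(t)\le c_\lambda(t)+c_\lambda(1-t)\le2CI_1 ,
\]
and maximizing over $t$ gives $CI_1\le CI_2\le2CI_1$. If $w_2\ne0$, then $CI_1=g(\lambda)>g(1)=0$. \hfill$\blacksquare$

\end{document}
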